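# Learning linear predictors from highlighted words: a tight lower bound, and how hiding words helps

Claude

*Autonomous unpublished manuscript*

**Abstract**

Poulis and Dasgupta (2017) showed that a linear predictor can be learned at rate $V/\sqrt n$ once its relevant features are known. Here $V$ is the norm of the target times the largest norm of the relevant part of a document. We ask what survives when these features must be collected from a labeler who highlights $m\ge1$ words in each of $n$ documents. Suppose the labeler chooses symmetrically among the words that contribute to the score, on the basis of their contributions. For large $n$ and vocabulary size $p\ge n^3$, we prove that every learner has worst-case excess absolute loss of order at least
$$V\max\big\{n^{-1/2},\ \min\{\sqrt{(\ln p)/n},\ (mn)^{-1/3}\}\big\}.$$
A learner with the unlabeled corpus attains this rate if words are sampled in proportion to their absolute contributions. We then show that such a labeler becomes more useful when frequent words are hidden at random: one highlight per document gives $O(V\sqrt{\ln\ln n/n})$ in any dimension.

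## 1 INTRODUCTION

A person who is labeling a document can, with little extra effort, point to a word that influenced the decision. Poulis and Dasgupta [2017] proposed using this *feature feedback* to weaken the regularization of a linear classifier along the highlighted coordinates. Their Theorem 5 measures the benefit. If the target $w^*$ has support $R$, and regularization is weakened on exactly $R$, then the Rademacher bound can be brought arbitrarily close to
$$\|w^*\|_2\cdot\max_x\|x_R\|_2\cdot\sqrt{2/n}.\tag{1}$$
The irrelevant features have disappeared.

This bound assumes that all of $R$ has been captured. The accompanying algorithm, however, receives only a few words from each document. Is that enough?

Consider product reviews. Words such as "good" and "poor" appear everywhere, and in a long review they largely cancel. The verdict may then rest on a rare word such as "delaminated". A labeler who points to influential words will mostly point to frequent ones, which the learner already knows. We show that this effect changes the rate of learning, and that the learner can counter it.

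**Contributions.** Let $V$ bound the product of the two norms in (1), and let $p$ be the size of the vocabulary.

First, we prove a lower bound for every labeler who chooses symmetrically among contributing words according to their contributions $w_j^*x_j$. It holds for $p\ge n^3$, even with noiseless labels and actively chosen documents. In the worst case, one highlight per document improves on labels alone by at most a constant factor until $\ln p$ is of order $n^{1/3}$. Beyond that point the rate is at best $n^{-1/3}$. Reaching (1) takes on the order of $\sqrt n$ highlights *per document*.

Second, we match this bound in $n$, $p$ and $m$ for the *proportional* labeler, who samples words in proportion to $|w^*_jx_j|$. No contribution-based rule is better in the worst case.

Third, we let the learner restrict the highlight to a random *menu* of words, thinned according to corpus frequency. One highlight then recovers (1) up to a factor $\sqrt{\ln\ln n}$. The labeler need only be proportional a constant fraction of the time.

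The table gives the results for the proportional labeler. The middle column is for large $n$, $p\ge n^3$ and $\ln p\le n$. The last is for data separable with margin 1, a fixed error below $1/3$, large $V$ and $p\ge V^6$. Our upper bounds assume that the unlabeled corpus and $V$ are known.

| Feedback per document | Excess absolute loss, divided by $V$ | Documents to learn a separator |
|---|---|---|
| None | $\Theta(\sqrt{(\ln p)/n})$ | $\Theta(V^2\ln p)$ |
| One freely chosen word | $\Theta(\min\{\sqrt{(\ln p)/n},\,n^{-1/3}\})$ | $\Theta(\min\{V^2\ln p,\,V^3\})$ |
| One word from a menu | $\Omega(n^{-1/2})$ and $O(\sqrt{\ln\ln n/n})$ | $\Theta(V^2)$ |

Section 2 discusses earlier work and Section 3 gives the model. Sections 4 and 5 treat free highlighting and menus, and Section 6 treats classification. Proofs are in the appendix.

## 2 RELATED WORK

The closest result is (1). Visotsky et al. [2019] extend it to relevance matrices that vary across examples, and Pukdee et al. [2023] give Rademacher bounds under constraints on gradient explanations. These are upper bounds in which the matrices or constraints are supplied. In the linear bandits of Oswal et al. [2020], each relevant feature present is reported with some minimum probability, so there is no fixed budget of words. Discriminative feature feedback [Dasgupta et al., 2018, Dasgupta and Sabato, 2020] has both upper and lower bounds, but for a different protocol with Boolean features. We know of no earlier minimax rate for linear prediction with a budget of highlights. Empirically, Katakkar et al. [2021] report that highlights often bring little in-domain gain.

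Several of our tools are borrowed. The label-only rate is essentially known from normalized $\ell_1$ and scale-invariant methods [Bickel et al., 2009, Kempka et al., 2019], and we include it for comparison. Hiding one relevant variable in each of many blocks is a standard device [Littlestone, 1988].

We approximate a predictor by sampling its features, as in Maurey's method [Pisier, 1981] and later work [Paul et al., 2014, Bach, 2017]. Those analyses are free to choose the sampling distribution, whereas here the labeler controls it. We also use the estimator of Horvitz and Thompson [1952], importance resampling [Rubin, 1988], and an elastic-net constraint [Zou and Hastie, 2005]. For word-presence features, our basic thinning rule is the subsampling heuristic of Mikolov et al. [2013].

## 3 A MODEL OF HIGHLIGHTING

The learner is given a finite corpus $\mathcal X\subset\mathbb R^p$, whose coordinates we call words. A random document $x$ is uniform on $\mathcal X$, and its label $y$ follows an unknown conditional distribution. The loss $\ell(t,y)\ge0$ is convex and 1-Lipschitz in $t$, with $\mathbb E\,\ell(0,y)<\infty$. The *excess loss* of a predictor $h$ is
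$$\mathbb E\,\ell(h(x),y)-\mathbb E\,\ell(w^*\cdot x,y).$$

We measure the target by the best bound that any diagonal regularizer could give:
$$V(w^*)=\inf_A\ \|w^*\|_A\cdot\max_{x\in\mathcal X}\|x\|_{A^{-1}},$$
where $A$ ranges over positive diagonal matrices and $\|w\|_A^2=w^TAw$. Taking $A_{jj}=1$ on $R$ and $A_{jj}\to\infty$ elsewhere gives $V(w^*)\le\|w^*\|_2\max_x\|x_R\|_2$. Our upper bounds need only $V(w^*)\le V$. Our lower bounds hold under the stronger condition $\|w^*\|_2\max_x\|x_R\|_2\le V$.

The *contribution* of word $j$ to document $x$ is $w^*_jx_j$. The lower bound covers the following labelers.

**Assumption 1.** *For each document the labeler lists at most $m$ words, all with nonzero contribution. The distribution of the list is a function of the label, the vector of contributions, and the set of words highlighted earlier. This function commutes with permutations of the vocabulary.*

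Examples include reporting the $m$ largest contributions with random tie-breaking, reporting random relevant words, reporting only words that support the label, and never repeating a word.

The learner may also restrict highlights to a *menu* $S\subseteq[p]$. The label is still based on the whole document, and *free highlighting* is the case $S=[p]$. The *proportional labeler* makes $m$ independent draws from $S$, with probabilities proportional to $|w^*_jx_j|$, and is silent if these are all zero. Under free highlighting it satisfies Assumption 1.

For a single highlight we need less. The next condition is a linear analogue of Assumption 2 of Poulis and Dasgupta.

**Assumption 2.** *The labeler highlights at most one word, by a fixed randomized rule applied independently in each round. For a known $c_o\in(0,1]$, every document, label and menu $S$, and every $j\in S$ with nonzero contribution,*
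$$\Pr(j\text{ is highlighted})\ \ge\ c_o\,\frac{|w^*_jx_j|}{\sum_{i\in S}|w^*_ix_i|}.$$

The remaining probability may be spent arbitrarily, including on irrelevant words.

## 4 THE LIMITS OF FREE HIGHLIGHTING

With the convention $1/0=\infty$, define
$$\Delta=\max\Big\{n^{-1/2},\ \min\big\{1,\ \sqrt{(\ln p)/n},\ (mn)^{-1/3}\big\}\Big\}.$$

### 4.1 A Lower Bound

**Theorem 1.** *Let $n$ exceed an absolute constant, and let $p\ge n^3$, $m\ge0$ and $V>0$. There is a corpus in $\mathbb R^p$ and a family of targets, each with $\|w^*\|_2\max_x\|x_R\|_2\le V$ and labels $y=w^*\cdot x$, with the following property. Take any labeler satisfying Assumption 1 and any learner that adaptively queries $n$ documents with free highlighting. For some target in the family, with probability at least $2/3$, the learner's output satisfies*
$$\mathbb E|h(x)-y|\ge V\Delta/150.$$
*With $n^{-1/2}$ in place of $\Delta$, the statement holds for any feedback, with or without menus, that depends on $w^*$ only through the contributions in the queried documents.*

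(Proof in Section A.) The corpus has $k^2$ blocks of documents, and in each block the label is decided by one of many groups of rare words. Frequent words are shared by all blocks, so their weights enter $\|w^*\|_2$ only once. The norm budget therefore allows them to outnumber the decisive words by a factor $k$, while making identical contributions. Solving a block takes about $k/m$ documents through highlights, or about $\ln p$ through labels.

### 4.2 A Matching Algorithm

We keep a Mahalanobis regularizer, but apply it to standardized features and let its entries depend on counts.

**Standardizing the words.** Fix $B>0$. If $\Pr(x_j\neq0)<1/B^2$, set $\tau_j=0$ and $\psi_j=0$. Otherwise choose $\tau_j>0$ with
$$\mathbb E\min\{x_j^2/\tau_j^2,\,B^2\}=1,$$
which is possible by continuity, and let $\psi_j(x)$ be $x_j/\tau_j$ clipped to $[-B,B]$.

Our predictors have the form $v\cdot\psi(x)$. When each word takes only one nonzero value, they are linear in $x$.

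> **Algorithm 1** Count-weighted regularization
>
> **Input:** corpus, $n$, $V$, $B$, radius $W$
> 1. For each of $n$ random documents, obtain feedback and *record* at most one word, using Algorithm 2 or 3.
> 2. Let $N_j$ be the number of times $j$ was recorded, and set $\rho_j=N_j/n$.
> 3. Obtain labels for $n$ fresh random documents. Return the predictor $v\cdot\psi$ of least empirical loss subject to $\|v\|_1\le40V$ and $\|v\|_\rho^2:=\sum_jv_j^2/\rho_j\le W^2$.

Here $\rho_j=0$ forces $v_j=0$. Without feedback, we skip the first two steps and set $\rho_j=1/p$.

> **Algorithm 2** Recording a free highlight
> 1. Keep each highlighted occurrence of a word $j$ independently with probability $|\psi_j(x)|/B$.
> 2. If any are kept, record one of them uniformly at random.

**Theorem 2.** *Suppose $V(w^*)\le V$ and $p\ge3$. For suitable $B$ and $W$, with probability at least $9/10$, the excess loss of Algorithm 1 is at most an absolute constant times*

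- *(a) $V\sqrt{(\ln p)/n}$, without feedback;*
- *(b) $V(n^{-1/2}+(mn)^{-1/3})$, with $m\ge1$ free highlights from the proportional labeler;*
- *(c) $V(c_on)^{-1/3}$, with one free highlight under Assumption 2.*

(Proof in Section B.) The zero predictor has excess loss at most $V$. So in the range of Theorem 1, the minimax excess absolute loss for the proportional labeler is $\Theta(V\Delta)$.

## 5 HIGHLIGHTING FROM A MENU

Algorithm 2 discards most highlights of frequent words after the labeler has supplied them. A menu lets us discard those words beforehand. Let $J=\lceil\log_2n\rceil+1$.

> **Algorithm 3** Recording from a menu
> 1. With probability $1/2$ set $s=1/B$. Otherwise draw $s$ uniformly from $\{2^i/B:0\le i<J\}$.
> 2. Put each word $j$ on the menu independently with probability $\min\{1,s|\psi_j(x)|\}$.
> 3. Record the highlighted word, if there is one.

For presence features, a word of frequency $f\ge1/B^2$ is shown with probability $\min\{1,s/\sqrt f\}$. The lowest level $s=1/B$ collects enough words to approximate the target. The higher levels give a rough indication of how large their weights are.

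**Theorem 3.** *Suppose $V(w^*)\le V$, $n\ge16$, and Assumption 2 holds. For suitable $B$ and $W$, with probability at least $9/10$, Algorithm 1 with menus has excess loss*
$$O\left(V\sqrt{\frac{\ln\ln n}{c_o\,n}}\right).$$

(Proof in Section C.) For constant $c_o$, the last part of Theorem 1 shows that this is optimal up to the factor $\sqrt{\ln\ln n}$.

## 6 LABEL COMPLEXITY OF LINEAR SEPARATORS

For classification at a fixed error rate, the remaining gap disappears.

**Theorem 4.** *Fix $0<\epsilon<1/3$, and let $V\ge2^{16}$ and $p\ge V^6$. Consider problems with $y\in\{\pm1\}$, $y\,w^*\cdot x\ge1$ always, and $V(w^*)\le V$. Up to factors depending only on $\epsilon$, the worst-case number of documents needed to reach error $\epsilon$ with probability $9/10$ is*

- *(a) $V^2\ln p$, without feedback;*
- *(b) $V^2\max\{1,\min\{\ln p,V/m\}\}$, with $m\ge1$ free highlights from the proportional labeler;*
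- *(c) $V^2$, with one highlight from a menu by the proportional labeler.*

*The lower bound in (b) holds for every labeler satisfying Assumption 1. All three lower bounds allow adaptively chosen documents, and hold when $w^*$ is the maximum-margin separator.*

(Proof in Section D.)

## Conclusion

The rate available when the relevant features are known cannot in general be obtained from a few contribution-based highlights per document. It can nearly be obtained from one, if the learner controls which words are eligible and the labeler satisfies Assumption 2. These are worst-case statements, and the full gap between $n^{-1/3}$ and $n^{-1/2}$ requires $\ln p$ of order at least $n^{1/3}$.

Two questions remain. We do not know whether the factor $\sqrt{\ln\ln n}$ in Theorem 3 is necessary. Also, our upper bounds need the labeler to sometimes highlight evidence against the label. The best rate for labelers who give only supporting evidence is open.

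# Appendix

## A The lower bound

### A.1 The construction

Fix integers $k\ge1$ and $K\ge2^{16}$, and put $r=k^3$. Words come in *groups* of $r$.

- There is a *rare* group $(b,i,\sigma)$ for each block $b\in[k^2]$, candidate $i\in[K]$ and sign $\sigma\in\{\pm1\}$. A rare word has value $1/\sqrt r$ when present.
- There are $k$ *common* groups of each sign. A common word has value $1/\sqrt{kr}$ when present.

This uses at most $4k^5K$ words. Any further coordinates are zero. The corpus has two kinds of documents.

- For each $b\in[k^2]$ and $z\in\{\pm1\}^K$, a *long* document contains all common words and the groups $(b,i,z_i)$ for $i\in[K]$.
- For each common group, a *short* document contains that group alone.

Choose $i_1,\dots,i_{k^2}$ independently and uniformly from $[K]$. The target gives weight $\sigma/\sqrt r$ to each word of group $(b,i_b,\sigma)$, weight $\sigma\sqrt{k/r}$ to each common word of sign $\sigma$, and zero to the rest.

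Every nonzero contribution is $\pm1/r$. The label $y=w^*\cdot x$ equals $z_{i_b}$ on a long document, and the sign of the group on a short one. Moreover
$$\|w^*\|_2^2=2k^2+2k^2,\qquad\max_x\|x_R\|_2^2=1+2,$$
so the product of the two norms is less than $4k$.

The target is the maximum-margin separator. Indeed, suppose $y\,w\cdot x\ge1$ throughout the corpus. Each short document gives a linear constraint on one common group. For each $b$, subtracting two long documents that differ only in $z_{i_b}$ gives a constraint on the two groups $(b,i_b,\pm1)$. These constraints involve disjoint coordinates, and $w^*$ is their minimum-norm solution.

**Lemma 5.** *Suppose a learner adaptively queries $n$ documents and outputs $h:\mathcal X\to[-1,1]$. Assume one of the following.*

- *(i) Highlighting is free, Assumption 1 holds, and $n\le\frac{k^2}{80}\min\{\log_2K,\ k/m\}$.*
- *(ii) Feedback depends on the target only through the contributions in the queried documents, and $n\le k^2/40$.*

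*Then for some choice of $(i_b)$, with probability at least $2/3$, we have $\mathbb E[h(x)y]\le1/3$.*

*Proof.* It suffices to prove the probability bound for random $(i_b)$ and a deterministic learner. Consider case (i). At any time, call block $b$ *exposed* if one of its rare words has been highlighted. Let $U_b\subseteq[K]$ be the set of candidates consistent with the labels seen in that block.

*The posterior of an unexposed block.* The likelihood of a transcript is a product over rounds. The factor for a long document in block $b$ depends on the target only through $i_b$. The factor for a short document does not depend on $(i_b)$ at all.

Suppose $b$ is unexposed and $i,i'\in U_b$. Exchange the groups $(b,i,\sigma)$ and $(b,i',\sigma)$ for both signs. This permutation fixes every word highlighted so far. In each queried document of block $b$, it maps the contributions under $i_b=i$ to those under $i_b=i'$. By Assumption 1, the two likelihoods agree. Hence, given the transcript, $i_b$ is uniform on $U_b$.

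*Few blocks are exposed.* At most $mn\le r$ words are ever highlighted. Consider a query to an unexposed block, with label $y$. The not-yet-highlighted words with contribution $y/r$ consist of $r$ rare words and at least $(k-1)r$ common words. By symmetry they are equally likely to be listed, so each is listed with probability at most $m/(kr)$. The query therefore exposes the block with probability at most $m/k$. The expected fraction of exposed blocks at the end is at most $mn/k^3\le1/80$.

*Few other blocks are narrowed down.* In a query to a currently unexposed block, $i_b$ is uniform on $U_b$. The expected decrease of $\log_2|U_b|$ is then the entropy of the binary label, which is at most 1. All decreases are nonnegative, so at the end
$$\mathbb E\sum_{b\text{ unexposed}}\log_2\frac{K}{|U_b|}\le n.$$
The expected fraction of blocks that are unexposed and have $|U_b|<\sqrt K$ is thus at most $2n/(k^2\log_2K)\le1/40$.

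*The remaining blocks are unpredictable.* Let $\kappa_{b,i}$ be the average of $h(x)z_i$ over block $b$. The functions $z_i$ are orthonormal, so $\sum_i\kappa_{b,i}^2\le1$. For an unexposed block with $|U_b|\ge\sqrt K$, the posterior mean of $|\kappa_{b,i_b}|$ is therefore at most $|U_b|^{-1/2}\le1/16$. Altogether,
$$\mathbb E\Big[\frac1{k^2}\sum_b|\kappa_{b,i_b}|\Big]\le\frac1{80}+\frac1{40}+\frac1{16}=\frac1{10}.$$

This bound also holds in case (ii). There, at most a $1/40$ fraction of blocks is queried, and $i_b$ remains uniform on $[K]$ in every other block.

By Markov's inequality, the average of $|\kappa_{b,i_b}|$ is at most $3/10$ with probability at least $2/3$. Short documents form less than $1/30$ of the corpus. On this event, $\mathbb E[h(x)y]\le3/10+1/30=1/3$. □

### A.2 Proof of Theorem 1

*Proof.* Put $k=\lceil24/\Delta\rceil$, so that $k\le25/\Delta\le25\sqrt n$, and let $K=\lfloor p/(4k^5)\rfloor$. Since $p\ge n^3$, we have $K\ge\max\{p^{1/7},2^{16}\}$ for large $n$.

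If $\Delta=n^{-1/2}$, case (ii) of Lemma 5 applies. Otherwise $\Delta\le\sqrt{(\ln p)/n}$ and $\Delta\le(mn)^{-1/3}$. Then $k^2\log_2K\ge576n/7>80n$ and $k^3\ge24^3mn$, so case (i) applies.

Multiply the targets and labels by $\gamma=V/(4k)\ge V\Delta/100$. This makes the product of norms at most $V$, and it preserves the hypotheses on the labeler. Clipping $h$ to $[-\gamma,\gamma]$ can only lower its absolute loss. After clipping, $|h-y|=\gamma(1-hy/\gamma^2)$, so Lemma 5 gives
$$\mathbb E|h-y|\ge2\gamma/3\ge V\Delta/150.$$
For the last assertion, take $k=\lceil24\sqrt n\rceil$ and use case (ii). □

## B Analysis of count-weighted regularization

### B.1 Preliminaries

Write
$$u_j=w_j^*\tau_j,\qquad a_j(x)=|w_j^*x_j|,\qquad g(x)=\sum_ja_j(x)|\psi_j(x)|.$$
By construction $|u_j\psi_j|\le a_j$ and $|\psi_j|\le B$. Also $\mathbb E\psi_j^2\le1$, with equality when $u_j\ne0$.

**Lemma 6.** *If $V(w^*)\le V$, then $\sum_ja_j(x)\le V$ for all $x$, and*
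$$\mathbb Eg^2\le V^2,\qquad\|u\|_1\le V,\qquad\mathbb E|w^*\cdot x-u\cdot\psi(x)|\le V/B.$$

*Proof.* Let $\nu_j=(\mathbb Ex_j^2)^{1/2}$. For any positive diagonal $A$, Cauchy–Schwarz gives
$$\sum_ja_j\le\|w^*\|_A\|x\|_{A^{-1}},\qquad g^2\le\|x\|_{A^{-1}}^2\sum_jA_{jj}(w_j^*)^2\psi_j^2,$$
$$\sum_j|w_j^*|\nu_j\le\|w^*\|_A\big(\mathbb E\|x\|_{A^{-1}}^2\big)^{1/2}.$$
Bound $\|x\|_{A^{-1}}$ by its maximum, take expectations in the second inequality, and optimize over $A$. This proves the first two claims, and also $\sum_j|w^*_j|\nu_j\le V$. The third claim follows because $\tau_j\le\nu_j$.

Finally, $x_j-\tau_j\psi_j$ has magnitude at most $|x_j|$ and is nonzero with probability at most $1/B^2$. Its mean magnitude is thus at most $\nu_j/B$, which gives the last claim. □

Let $q_j$ be the probability that a given round records word $j$. Define $Q=\sum_ju_j^2/q_j$. Sums involving $u_j$ are taken over its support.

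**Lemma 7.** *Suppose that $\Pr(j\text{ is recorded}\mid x)\ge|u_j|\psi_j(x)^2/G(x)$ for all $j$ and $x$, where $G>0$. Then $Q\le\mathbb E[gG]$.*

*Proof.* If $u_j\ne0$, then $1=(\mathbb E\psi_j^2)^2\le\mathbb E[\psi_j^2/G]\,\mathbb E[\psi_j^2G]$. Hence $u_j^2/q_j\le|u_j|\,\mathbb E[\psi_j^2G]$. Sum over $j$ and use $\sum_j|u_j|\psi_j^2\le g$. □

Assume $Q<\infty$. Let $I_j$ indicate that $N_j\ge1$, and let $\pi_j=\mathbb EI_j$. Define $\tilde u_j=u_jI_j/\pi_j$ on the support of $u$, and $\tilde u_j=0$ elsewhere. This vector uses only recorded words. It is needed only in the analysis.

**Lemma 8.** *We have $\mathbb E\|\tilde u\|_1\le V$ and $\mathbb E\|\tilde u\|_\rho^2\le8Q$. For any $j$ with $u_j\neq0$ and any fixed $z\in\mathbb R^p$,*
$$\mathbb E|\tilde u_j-u_j|\le\frac{2|u_j|}{nq_j},\qquad\mathbb E\big((\tilde u-u)\cdot z\big)^2\le\frac2n\sum_j\frac{u_j^2z_j^2}{q_j}.$$

*Proof.* The first claim follows from $\mathbb E|\tilde u_j|=|u_j|$. Next,
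$$1-\pi_j=(1-q_j)^n\le\frac1{1+nq_j}.$$
Therefore $\mathbb E|I_j/\pi_j-1|=2(1-\pi_j)\le2/(nq_j)$ and $\operatorname{Var}(I_j/\pi_j)\le1/(nq_j)$.

At most one word is recorded per round, so for $i\ne j$,
$$\operatorname{Cov}(I_i,I_j)=(1-q_i-q_j)^n-(1-q_i)^n(1-q_j)^n\le0.$$
A positive semidefinite matrix $M$ with nonpositive off-diagonal entries satisfies
$$t^TMt\le2\sum_jM_{jj}t_j^2-|t|^TM|t|\le2\sum_jM_{jj}t_j^2.$$
Applying this to the covariance matrix of the $I_j/\pi_j$, with $t_j=u_jz_j$, proves the last claim.

It remains to bound $\mathbb E\|\tilde u\|_\rho^2=n\sum_ju_j^2\,\mathbb E[I_j/N_j]/\pi_j^2$, where $0/0=0$. If $nq_j\le1$, then
$$\mathbb E[I_j/N_j]/\pi_j^2\le1/\pi_j\le2/(nq_j).$$
Otherwise $\pi_j\ge1/2$, and $\mathbb E[I_j/N_j]\le\mathbb E[2/(N_j+1)]\le2/(nq_j)$. In both cases the ratio is at most $8/(nq_j)$. □

Now condition on $\rho$, noting that $\sum_j\rho_j\le1$. Let $\mathcal F$ be the feasible set in Algorithm 1. Its Rademacher complexity is $R_n(\mathcal F)=\mathbb E\sup_{v\in\mathcal F}v\cdot\xi$, where $\xi=\frac1n\sum_i\varepsilon_i\psi(x^{(i)})$ for independent random documents $x^{(i)}$ and signs $\varepsilon_i$.

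**Lemma 9.** *We always have $R_n(\mathcal F)\le W/\sqrt n$. If $\lambda\ge1$, $B^2\le n/\lambda$ and $W\le40Ve^\lambda$, then $R_n(\mathcal F)\le200V\sqrt{\lambda/n}$.*

*Proof.* The first bound follows from $v\cdot\xi\le W(\sum_j\rho_j\xi_j^2)^{1/2}$ and $\mathbb E\xi_j^2\le1/n$.

For the second, put $t=\sqrt{n\lambda}$, so that $tB/n\le1$. Since $\cosh z\le1+z^2$ on $[-1,1]$,
$$\mathbb Ee^{t|\xi_j|}\le2(1+t^2/n^2)^n\le2e^\lambda.$$
Let $\theta=3\lambda/t$. From $z_+^2\le e^z$ we get $\mathbb E(|\xi_j|-\theta)_+^2\le2e^{-2\lambda}/t^2$. Every $v\in\mathcal F$ satisfies
$$v\cdot\xi\le40V\theta+W\Big(\sum_j\rho_j(|\xi_j|-\theta)_+^2\Big)^{1/2}.$$
The right side has expectation at most $40V(3+\sqrt2)\sqrt{\lambda/n}$. □

We use one standard fact. For a 1-Lipschitz loss, the expected loss of the empirical minimizer over $\mathcal F$ exceeds the least loss in $\mathcal F$ by at most $2R_n(\mathcal F)$ [Shalev-Shwartz and Ben-David, 2014, Theorem 26.3 and Lemma 26.9].

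**Lemma 10.** *Suppose $W^2\ge320Q$, and $R_n(\mathcal F)\le\bar R$ for every $\rho$. Let $\eta=\mathbb E|(\tilde u-u)\cdot\psi(x)|$, with the expectation over both the feedback and a fresh $x$. With probability at least $9/10$, Algorithm 1 has excess loss at most $V/B+40\eta+80\bar R$.*

*Proof.* By Markov's inequality, each of the following fails with probability at most $1/40$:

- $\|\tilde u\|_1\le40V$;
- $\|\tilde u\|_\rho\le W$;
- $\mathbb E_x|(\tilde u-u)\cdot\psi(x)|\le40\eta$;
- the loss of the output is within $80\bar R$ of the least loss in $\mathcal F$.

When all four hold, $\tilde u\in\mathcal F$. Lemma 6 and the Lipschitz property finish the proof. □

### B.2 Proof of Theorem 2

*Proof.* (a) Take $\lambda=\ln p$, $B=\sqrt{n/\lambda}$ and $W=V\sqrt p$. Since $\rho_j=1/p$, the vector $u$ itself lies in $\mathcal F$. Its excess loss is at most $V/B$. Lemma 9, the standard fact above and Markov's inequality give the result.

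For (b) and (c), suppose that $Q\le\bar Q$, and set $W^2=320\bar Q$. Lemma 8 gives $\eta\le\sqrt{2\bar Q/n}$. By Lemmas 9 and 10, the excess loss is then
$$O\big(V/B+\sqrt{\bar Q/n}\big).\tag{2}$$

(b) Fix $x$ with $Z=\sum_ja_j>0$. A given draw equals $j$ and is kept with probability $a_j|\psi_j|/(ZB)$. The expected number of other draws kept is $(m-1)g/(ZB)$. By independence and Jensen's inequality,
$$\Pr(j\text{ is recorded}\mid x)\ge\frac{m\,a_j|\psi_j|}{ZB+(m-1)g}\ge\frac{|u_j|\psi_j^2}{g+VB/m}.$$
The final bound also holds when $Z=0$, since it is then zero. By Lemma 7 we may take $\bar Q=V^2(1+B/m)$. Substitute $B=(mn)^{1/3}$ in (2).

(c) Word $j$ is recorded with conditional probability at least $c_o(a_j/V)|\psi_j|/B$. Lemma 7, with $G=VB/c_o$, allows $\bar Q=V^2B/c_o$. Substitute $B=(c_on)^{1/3}$ in (2). □

## C Analysis of menus

**Lemma 11.** *Under Assumption 2, if $B\le\sqrt{c_on}$, then Algorithm 3 gives*
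$$Q\le12JV^2/c_o\qquad\text{and}\qquad\eta\le12V/\sqrt{c_on}.$$

*Proof.* Put $H=g+V$ and $d_j=|u_j\psi_j|\le a_j$. Fix $x$ and the level $s$. The menu words other than $j$ are chosen independently of $j$, and their expected total absolute contribution is at most $sg\le sH$. For $a>0$, the function $a/(a+t)$ is convex and decreasing in $t\geq 0$, and nondecreasing in $a$. Hence
$$\Pr(j\text{ is recorded}\mid x,s)\ge c_o\min\{1,s|\psi_j|\}\frac{d_j}{d_j+sH}.\tag{3}$$

*Bounding $Q$.* Given $x$ and $j$, consider the largest level with $s|\psi_j|\le1$. One exists because $|\psi_j|\le B$. If it is the top level, then $s\ge n/B\ge1$, so $d_j\le V\le sH$. Otherwise $s|\psi_j|>1/2$, so $d_j\le g/|\psi_j|\le2sH$. Either way, (3) is at least $c_o|u_j|\psi_j^2/(3H)$.

This level is chosen with probability at least $1/(2J)$. Lemma 7 therefore gives
$$Q\le(6J/c_o)\,\mathbb E[gH]\le12JV^2/c_o.$$

*Bounding $\eta$.* Let $E_j=\{x:d_j\le H/B\}$ be the set of documents in which word $j$ is light, and define
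$$\alpha_j=\mathbb E[\psi_j^2\mathbf 1_{E_j}/H],\qquad\beta_j=\mathbb E[|\psi_j|\mathbf 1_{E_j^c}].$$
At level $s=1/B$, the bound (3) is at least $c_o|u_j|\psi_j^2/(2H)$ on $E_j$, and at least $c_o|\psi_j|/(2B)$ off it. This level has probability at least $1/2$, so
$$q_j\ge\frac{c_o}4\Big(|u_j|\alpha_j+\frac{\beta_j}B\Big).\tag{4}$$

Split $(\tilde u-u)\cdot\psi=e_1+e_2$, where $e_1=\sum_j(\tilde u_j-u_j)\psi_j\mathbf 1_{E_j}$. The light part is controlled by its variance. By Cauchy–Schwarz, Lemma 8 and (4),
$$(\mathbb E|e_1|)^2\le\mathbb EH\cdot\mathbb E[e_1^2/H]\le2V\cdot\frac2n\sum_j\frac{u_j^2\alpha_j}{q_j}\le\frac{16V^2}{c_on}.$$
The heavy part is controlled by the chance of missing a word altogether. Again by Lemma 8 and (4),
$$\mathbb E|e_2|\le\sum_j\frac{2|u_j|\beta_j}{nq_j}\le\frac{8VB}{c_on}\le\frac{8V}{\sqrt{c_on}}.$$
Adding the two bounds proves the claim. □

*Proof of Theorem 3.* Take
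$$\lambda=(1+\ln J)/c_o,\qquad B=\sqrt{n/\lambda},\qquad W^2=3840\,JV^2/c_o.$$
Then $B\le\sqrt{c_on}$, so Lemma 11 applies and $W^2\ge320Q$. Also $e^\lambda\ge Je^{1/c_o}\ge eJ/c_o$, which gives $W\le40Ve^\lambda$. By Lemmas 9–11, with probability at least $9/10$ the excess loss is
$$O\big(V\sqrt{\lambda/n}+V/\sqrt{c_on}\big).$$
Finally, $1+\ln J=O(\ln\ln n)$ for $n\ge16$. □

## D Proof of Theorem 4

*Proof.* For the lower bounds, use the construction of Section A.1 with $k=\lfloor V/4\rfloor$ and $K=\lfloor p/(4k^5)\rfloor$. Since $p\ge V^6$, we have $K\ge p^{1/6}\ge2^{16}$. A classifier with $\mathbb E[h(x)y]\le1/3$ has error at least $1/3$. Case (i) of Lemma 5 with $m=0$ gives (a). Cases (i) and (ii) together give (b), and case (ii) gives (c).

For the upper bounds, use the hinge loss. It vanishes on $w^*$ and dominates the classification error. Parts (a) and (b) then follow from Theorem 2, by running whichever of its algorithms has the better guarantee.

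For (c), run Algorithm 3 on $n=\lceil(520V/\epsilon)^2\rceil$ documents, with $B=\sqrt n$ and $c_o=1$. By Lemmas 6 and 11, the expected hinge loss of $\tilde u\cdot\psi$ is at most $13V/\sqrt n\le\epsilon/40$.

Now label $n'$ fresh documents, and minimize the empirical hinge loss of $v\cdot\psi$ over all $v$ supported on the recorded words. This is a linear program, and $\tilde u$ is feasible. By Markov's inequality, the solution has training error at most $\epsilon/2$ with probability at least $19/20$.

At most $n$ words were recorded, so these classifiers have VC dimension at most $n$. By VC uniform convergence [Shalev-Shwartz and Ben-David, 2014, Theorem 6.8], some $n'=O(n/\epsilon^2)$ ensures that all their training errors are within $\epsilon/2$ of their true errors, with probability at least $19/20$. The output therefore has error at most $\epsilon$ with probability at least $9/10$, using $O(V^2/\epsilon^4)$ documents in total. □
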